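# MULTIFOLD CROSS VALIDATION FOR EVERY SPLITTING RATIO AND DIMENSION

Claude

*Autonomous unpublished manuscript*

Zhang (1993) showed that, for a fixed number of covariates and $d/n\to\lambda$, delete-$d$ cross validation is asymptotically the FPE criterion with penalty $(2-\lambda)/(1-\lambda)$. We extend the equivalence to arbitrary splitting ratios and to models with almost as many covariates as training cases. The error is negligible relative to the penalty for a single covariate, uniformly over the models. At dimension $k$, the deleted fraction $\lambda$ must be replaced by $d/(n-k)$. Accordingly, for strong signals, selection of the true order $k_0$ is consistent if and only if $d/(n-k_0)\to1$, which can happen even when $d/n\to0$. The design is required to have nearly equal leverages in random subsamples. This is necessary and sufficient in Zhang's setting. It holds for sub-Gaussian designs with independent entries of bounded density once the training size exceeds the dimension by much more than $\log n$.

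## 1. Introduction

A useful way to understand cross validation (CV) is to identify the penalty that it implicitly places on a parameter. Stone (1977) related leave-one-out CV to Akaike's criterion. For multifold cross validation (MCV), which deletes $d$ of the $n$ cases, Zhang (1993) found the penalty when $d/n\to\lambda\in(0,1)$ and the number $K$ of covariates is fixed. Shao (1993) proved consistency when $d/n\to1$. Shao (1997) let $K$ grow, subject to $K/(n-d)\to0$, and obtained the penalty $1+n/(n-d)$. These results for complete or balanced collections of splits assume that normalized Gram matrices are uniformly close over the splits. For exact penalty formulas in density estimation, see Arlot and Lerasle (2016).

Less is known for large models. Li (1987) established the asymptotic optimality of CV and generalized cross validation (GCV). When the dimension is proportional to $n$, Hastie, Montanari, Rosset and Tibshirani (2022) and Patil, Wei, Rinaldo and Tibshirani (2021) showed that these two criteria agree up to $o(1)$. In the same regime, Zou, Rahnama Rad and Maleki (2026) and Pintelas (2027) studied the bias of CV with several folds and its fluctuations of order $n^{-1/2}$. The criteria of neighboring correct models, however, differ only by order $n^{-1}$. The purpose of this paper is to describe MCV at that precision.

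Let $Y=f+\varepsilon\in\mathbb R^n$. The errors are iid from a fixed law with mean zero and variance $\sigma^2\in(0,\infty)$. Model $k$, $0\le k\le K$, uses the first $k$ columns $X_k$ of a nonrandom design. Its hat matrix is $P_k$, and we put $Q_k=I-P_k$ and $\mathrm{RSS}_k=Y^tQ_kY$. The model is *correct* if $Q_kf=0$. Write
$$m=n-d,\qquad M=m+1.$$
The design, $f$, $d\ge1$ and $1\le K<m$ may all depend on $n$. We suppose that any $m$ rows of $X_K$ have rank $K$, so that
$$\mathrm{MCV}_k=\Big[d\binom nd\Big]^{-1}\sum_{|s|=d}\|Y_s-X_{s,k}\hat\beta_{(-s),k}\|^2\tag{1.1}$$
is defined. Here $Y_s$ and $X_{s,k}$ contain the cases in $s$, and $\hat\beta_{(-s),k}$ is the least squares estimate from the remaining cases. For correct models, Zhang's Theorem 1 states that
$$\mathrm{MCV}_k=\frac{\mathrm{RSS}_k}{n}+\frac{2-\lambda}{1-\lambda}\,\frac{k\sigma^2}{n}+o_p(n^{-1}).\tag{1.2}$$

We shall compare (1.1) with
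$$G_k=c_k\mathrm{RSS}_k,\qquad c_k=\frac{a_k}{n-k},\qquad a_k=\frac{M}{M-k}.$$
For $d=1$ this is the GCV criterion of Craven and Wahba (1979). Criteria of similar form were studied for normal designs by Breiman and Freedman (1983) and Leeb (2008). Direct calculation gives
$$G_k-G_{k+1}=c_k\Big\{\mathrm{RSS}_k-\mathrm{RSS}_{k+1}-\alpha_k\frac{\mathrm{RSS}_{k+1}}{n-k-1}\Big\},\tag{1.3}$$
where
$$\alpha_k=1+\frac{n-k}{m-k}=\frac{2-\lambda_k}{1-\lambda_k},\qquad \lambda_k=\frac d{n-k}.$$
Thus $G$ compares neighboring models as the FPE criterion with penalty $\alpha_k$ does.

Section 2 proves that MCV does the same and derives the limit law of the selected order. Section 3 examines the necessity of the leverage condition, and Section 4 verifies the assumptions for fixed and random designs. Section 5 discusses consequences and limitations.

## 2. Basic results

For matrices, $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_1$ are the operator, Frobenius and trace norms, so that $\|B\|_F^2\le\|B\|\|B\|_1$. Symmetric matrices are ordered by nonnegative definiteness. Constants $C$ do not depend on $n$ or on the model.

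Let $S$ be a set of $j\ge M$ cases. Let $Q_k(S)$ be the $n\times n$ orthogonal projection onto the vectors that are supported on $S$ and orthogonal to the columns of $X_k$. It has rank $j-k$. For $i\in S$ its $i$th diagonal element is $1-h_{i,k}(S)>0$, where $h_{i,k}(S)$ is the leverage of case $i$ within $S$. Leverages increase with $k$ and decrease as $S$ grows. Define
$$\rho_{i,k}(S)=\frac{1-k/j}{1-h_{i,k}(S)},\qquad \eta_k(S)=\max_{i\in S}|\rho_{i,k}(S)-1|,\qquad \psi_k=\eta_k\{1+\min(\eta_k,K)\}.$$
Since $j/(j-k)$ is the harmonic mean of the numbers $1/(1-h_{i,k})\ge1$,
$$\eta_k(S)\le\xi(S):=\max_{i\in S}\frac{h_{i,K}(S)}{1-h_{i,K}(S)}.\tag{2.1}$$
Let $S_j$ be a uniformly chosen set of $j$ cases, with expectation $\mathbf E_*$, and put
$$\theta_{j,k}=\frac{n-k}{j-k}\,\big\|\mathbf E_*[\psi_k(S_j)Q_k(S_j)]\big\|.$$

**Assumption A.** $\displaystyle\delta:=\max_{k\le K}\max_{M\le j\le n}\mathbf E_*\psi_k(S_j)\to0$.

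**Assumption B.** $\displaystyle\zeta:=\max_{k\le K}\Big\{\theta_{M,k}+\sum_{j=M+1}^n\frac{\theta_{j,k}}{j-k-1}\Big\}\to0$.

Both concern only the design. Assumption A says that subsample leverages are nearly equal, and it suffices for comparing correct models. Assumption B is a weighted version used for incorrect models. Since $\theta_{j,k}\le\delta(n-k)/(j-k)$, we have $\zeta\le2\alpha_K\delta$. Hence *A implies B whenever $\alpha_K$ is bounded*.

Four lemmas lead to the main result. The first removes cases one at a time, a device used by Dereziński and Warmuth (2018) to obtain exact expectations under volume sampling. Let $D_k(S)$ be diagonal, with entries $1/(1-h_{i,k}(S))$ on $S$ and zero elsewhere.

**Lemma 1.** *We have $\mathrm{MCV}_k=Y^tA_kY$, where*
$$A_k=M^{-1}\mathbf E_*[Q_k(S_M)D_k(S_M)^2Q_k(S_M)].\tag{2.2}$$
*Moreover, for $M\le l\le n$, the matrix $F_l=\mathbf E_*Q_k(S_l)/(l-k)$ satisfies*
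$$\|(n-k)F_l-Q_k\|\le\sum_{j=l+1}^n\frac{\theta_{j,k}}{j-k-1}.\tag{2.3}$$

**Proof.** The criterion averages the squared prediction error over all pairs $(T,i)$ with $|T|=m$ and $i\notin T$. Put $S=T\cup\{i\}$. By the leave-one-out formula, the prediction error is $(Q_k(S)Y)_i/(1-h_{i,k}(S))$. This gives (2.2).

Now let $|S|=j>M$ and $Q=Q_k(S)$, and let $e_i$ be the $i$th coordinate vector. The range of $Q_k(S\setminus i)$ is the part of the range of $Q$ orthogonal to $Qe_i$. Therefore $Q_k(S\setminus i)=Q-Qe_ie_i^tQ/(1-h_{i,k})$, and
$$\frac1j\sum_{i\in S}Q_k(S\setminus i)=\frac{j-k-1}{j-k}\,Q-\frac{Q\operatorname{diag}(\rho_{i,k}-1)Q}{j-k}.$$
The last numerator lies between $-\psi_kQ$ and $\psi_kQ$. Averaging over $S$ gives $(n-k)\|F_{j-1}-F_j\|\le\theta_{j,k}/(j-k-1)$. Sum over $j$ and use $(n-k)F_n=Q_k$. □

Put $R_k=A_k-c_kQ_k$. We shall repeatedly use the identities
$$|a_k-a_l|=\frac{a_k|k-l|}{M-l},\qquad w_k:=a_{k+1}-a_k=\frac{a_ka_{k+1}}M=c_k(\alpha_k-1).\tag{2.4}$$
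Since $\alpha_k\ge2$, the number $w_k$ is within a factor of two of the penalty coefficient $c_k\alpha_k$ in (1.3). The next lemma controls the increments of $R_k$ on this scale, however large $k$ is.

**Lemma 2.** *For every design,*
$$\|R_k\|\le\min\{6\delta a_k^2/M,\ 5\zeta c_k\},\tag{2.5}$$
*and, for $k<K$,*
$$|\operatorname{tr}(R_{k+1}-R_k)|\le4\delta w_k,\qquad \|R_{k+1}-R_k\|_1\le(7+28\delta)w_k.\tag{2.6}$$

**Proof.** Fix $S$ of size $M$ and suppress $S$ and $k$. Write $D_i=a\rho_i$ for the entries of $D$ on $S$, and put $H=QD^2Q$. Note that $\operatorname{tr}H=\sum D_i$ and
$$\sum_i(D_i-1)=\sum_ih_iD_i\le Ka(1+\eta).\tag{2.7}$$
We claim that
$$-5a^2\psi Q\le H-a^2Q\le5a^2\psi Q.\tag{2.8}$$
If $\eta\le K$, this follows from $|\rho_i^2-1|\le2\eta+\eta^2\le2\psi$. If $\eta>K$, then (2.7) gives
$$\|H\|\le1+\operatorname{tr}(H-Q)=1+\sum_i(D_i-D_i^{-1})\le1+2Ka(1+\eta)\le5a^2\psi.$$
As $H\ge0$ and $\psi\ge1$ in this case, (2.8) follows again.

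Average (2.8) over $S$ and use $a^2\mathbf E_*Q/M=aF_M$. This gives $\|A_k-a_kF_M\|\le5c_k\theta_{M,k}$. By (2.3),
$$\|R_k\|\le c_k\Big\{5\theta_{M,k}+\sum_{j>M}\frac{\theta_{j,k}}{j-k-1}\Big\}.$$
The right side is at most $5\zeta c_k$. It is also at most $6\delta c_k(n-k)/(M-k)=6\delta a_k^2/M$. This proves (2.5).

Let primes refer to model $k+1$, and put $\bar\eta=\max(\eta,\eta')$ and $\bar\psi=\max(\psi,\psi')$. There is a unit vector $v$ with $Q-Q'=vv^t$. Thus $h_i'-h_i=v_i^2$ and
$$V:=\operatorname{tr}(H'-H)=\sum_i(D_i'-D_i)=aa'\sum_iv_i^2\rho_i\rho_i'.$$
We have
$$|V-aa'|\le2aa'\bar\psi.\tag{2.9}$$
For $\bar\eta\le K$ this follows from $|\rho_i\rho_i'-1|\le2\bar\eta+\bar\eta^2$. For $\bar\eta>K$ it follows from $\bar\psi\ge1$ and $0\le V\le Ka'(1+\eta')$, a consequence of (2.7). Average (2.9) and divide by $M$. Since $\operatorname{tr}(c_kQ_k)=a_k$ and $\mathbf E_*\bar\psi\le2\delta$, we obtain the first part of (2.6).

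For the second part, write
$$H-H'=vv^tH+Q'Hvv^t-Q'(D'^2-D^2)Q'.$$
The first two terms have rank at most one. The matrix subtracted is nonnegative, with trace $\sum(D_i'^2-D_i^2)/D_i'\le2V$. By (2.8) and (2.9),
$$\|H-H'\|_1\le2\|H\|+2V\le aa'(4+14\bar\psi).$$
Hence $\|A_{k+1}-A_k\|_1\le(4+28\delta)w_k$. Finally,
$$\|c_{k+1}Q_{k+1}-c_kQ_k\|_1=c_k(1+\alpha_k)\le3w_k.\qquad\square\tag{2.10}$$

**Lemma 3.** *Let $B$ be symmetric and $\tau(L)=\mathbf E\varepsilon_1^2\mathbf 1\{\varepsilon_1^2>L\}$. For every $L>0$,*
$$\mathbf E|\varepsilon^tB\varepsilon-\sigma^2\operatorname{tr}B|\le(L+2\sigma^2)\|B\|_F+2\tau(L)\|B\|_1.$$
*The variables $\varepsilon^tB\varepsilon$, over all $n$ and all $\|B\|_1\le1$, are uniformly integrable.*

**Proof.** The off-diagonal part has variance at most $2\sigma^4\|B\|_F^2$. In the diagonal part, split $\varepsilon_i^2$ according to whether it exceeds $L$, and center both pieces. The bounded piece has variance at most $L^2\|B\|_F^2$. The other has mean absolute value at most $2\tau(L)\sum|B_{ii}|\le2\tau(L)\|B\|_1$. As $\tau(L)\to0$, this decomposition proves both assertions. □

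If $p\ge2$ and $\mathbf E|\varepsilon_1|^{2p}<\infty$, the inequalities of Whittle (1960) give
$$\mathbf E|\varepsilon^tB\varepsilon-\sigma^2\operatorname{tr}B|^p\le C\|B\|_F^p,\qquad \mathbf E|v^t\varepsilon|^p\le C\|v\|^p.\tag{2.11}$$
They allow us to treat all models simultaneously.

**Lemma 4.** *Let $p>2$ and $\mathbf E|\varepsilon_1|^{2p}<\infty$. Suppose that symmetric matrices $B_0,\dots,B_K$ satisfy*
$$\|B_0\|_1\le C,\qquad\|B_{k+1}-B_k\|_1\le Cw_k,\qquad\|B_k\|\le g_ka_k^2/M,$$
*where $g_k$ is nonincreasing and $g_ka_k^2$ is nondecreasing. Put $Z_k=\varepsilon^tB_k\varepsilon-\sigma^2\operatorname{tr}B_k$. For any $k_*\le K$ and $L\ge1$,*
$$\mathbf E\max_{|k-k_*|\ge L}\Big|\frac{Z_k-Z_{k_*}}{a_k-a_{k_*}}\Big|^p\le C\sum_{k=0}^K\Big(\frac{g_k}{M-k}\Big)^{p/2}+C\sum_{t\ge L}\Big(\frac{g_{k_*}}t\Big)^{p/2}.$$

**Proof.** Consider a pair $k<l$ of which one member is $k_*$. If $l-k\ge M-l$, then $a_l-a_k\ge a_l/2$ by (2.4). The ratio is then at most $4\max_i|Z_i|/a_i$. Since $\|B_i\|_1\le Ca_i$, (2.11) gives $\mathbf E|Z_i/a_i|^p\le C\{g_i/(M-i)\}^{p/2}$. These pairs are covered by the first sum.

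If $l-k<M-l$, then $a_l-a_k\ge(l-k)a_l^2/(2M)$, and so
$$\|B_l-B_k\|_F^2\le C\frac{g_la_l^2}M(a_l-a_k)\le\frac{Cg_{k_*}}{l-k}(a_l-a_k)^2.$$
Apply (2.11) and sum over these pairs. □

We can now state the main result.

**Theorem 1.** *There is a decomposition*
$$\mathrm{MCV}_k=\frac{M\,\mathrm{RSS}_k}{(n-k)(M-k)}+N_k+r_k$$
*in which $N_k$ does not depend on $f$, $N_0=0$, and $r_k=0$ for every correct model. With $b_k=c_k\|Q_kf\|^2$, it has the following properties.*

(i) *Under Assumption A,*
$$\max_{0\le k<l\le K}\frac{\mathbf E|N_l-N_k|}{a_l-a_k}\to0.$$

(ii) *Under Assumption B, $\max_k\mathbf E|r_k|/(b_k+c_k)\to0$.*

(iii) *Under both assumptions, if $\mathbf E|\varepsilon_1|^q<\infty$ for some $q>4$, then for any sequence $k_*\le K$,*
$$\max_{k\ne k_*}\frac{|N_k-N_{k_*}|}{|a_k-a_{k_*}|}=O_p(\delta^{1/2}),\qquad\max_{k\ne k_*}\frac{|r_k|}{b_k+|a_k-a_{k_*}|}=O_p(\zeta).$$

**Proof.** Take $N_k=\varepsilon^tR_k\varepsilon$ and $r_k=f^tR_kf+2f^tR_k\varepsilon$. By (2.2), $R_0=0$ and $R_k=Q_kR_kQ_k$. This gives the opening assertions.

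For (i), assume $\delta\le1$ and let $B=R_{k+1}-R_k$. Since $a_{k+1}\le2a_k$, Lemma 2 gives $\|B\|\le24\delta w_k$ and $\|B\|_1\le35w_k$. By Lemma 3 and the trace bound in (2.6),
$$\mathbf E|N_{k+1}-N_k|\le Cw_k\{(L+1)\delta^{1/2}+\tau(L)\}.$$
Sum over consecutive models, let $n\to\infty$, and then let $L\to\infty$.

By (2.5),
$$|f^tR_kf|\le5\zeta b_k,\qquad\|R_kf\|\le5\zeta(b_kc_k)^{1/2}.\tag{2.12}$$
This proves (ii).

For (iii), put $p=q/2$. The mean of $N_k-N_{k_*}$ is at most $4\sigma^2\delta|a_k-a_{k_*}|$ in absolute value. Lemma 4 with $B_k=R_k$ and $g_k=6\delta$ handles the centered part. Next, (2.11) and (2.12) give
$$\mathbf E\Big|\frac{f^tR_k\varepsilon}{b_k+|a_k-a_{k_*}|}\Big|^p\le C\zeta^p\Big(\frac{c_k}{|a_k-a_{k_*}|}\Big)^{p/2},$$
while
$$\frac{c_k}{|a_k-a_{k_*}|}=\frac{M-k_*}{(n-k)|k-k_*|}\le\frac1{|k-k_*|}+\frac1{n-k}.\tag{2.13}$$
Since $p>2$, these moments sum to at most $C\zeta^p$. □

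Suppose that $K$ is fixed and $d/n\to\lambda\in[0,1)$. Then $a_k-a_0=O(n^{-1})$ and $nc_k=1+k/n+k/M+O(n^{-2})$. Under Assumption A and a finite error variance, part (i) therefore gives (1.2). Parts (i) and (ii) also give the other half of Zhang's theorem, in the form
$$\mathrm{MCV}_k=n^{-1}\varepsilon^t\varepsilon+\{1+o_p(1)\}\,n^{-1}\|Q_kf\|^2+o_p(1).$$

We turn to the selected order $\hat k=\arg\min_{k\le K}\mathrm{MCV}_k$. Suppose that some model is correct, and let $k_0$, which may grow with $n$, be the smallest one. The ratio of signal to penalty is
$$\Gamma=\min_{k<k_0}\frac{b_k}{\sigma^2(a_{k_0}-a_k)}=\min_{k<k_0}\frac{(M-k_0)\|Q_kf\|^2}{\sigma^2(n-k)(k_0-k)},$$
with $\Gamma=\infty$ if $k_0=0$. The passage to a random walk below follows Shibata (1976) and Zhang (1993).

**Corollary 1.** *Assume the conditions of Theorem 1(iii) and $n-K\to\infty$.*

(a) *Let $d/(n-k_0)\to\lambda_*\in[0,1)$, $K-k_0\to J\le\infty$ and $\Gamma\to\infty$. Then $\hat k-k_0$ converges in law to the minimizer over integers $0\le t\le J$ of*
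$$\sum_{s=1}^t\Big(\frac{2-\lambda_*}{1-\lambda_*}-z_s^2\Big),\qquad z_s\ \text{iid }N(0,1).$$

(b) *Let $d/(n-k_0)\to1$. Then $\mathbf P(\hat k=k_0)$ tends to one if $\liminf\Gamma>1$, and to zero if $\limsup\Gamma<1$.*

*In particular, if $K>k_0$ and $\Gamma\to\infty$, then $\hat k$ is consistent if and only if $d/(n-k_0)\to1$.*

**Proof.** Put $p=q/2$, $g_k=(M-k)/(n-k)\le1$ and $s_k=b_k+|a_k-a_{k_0}|$. In case (b), $g_{k_0}\to0$. For $k<k_0$, (2.11) and the equality in (2.13) give
$$\mathbf E\Big|\frac{c_kf^tQ_k\varepsilon}{s_k}\Big|^p\le C\Big(\frac{c_k}{s_k}\Big)^{p/2}\le C\Big\{\frac{g_{k_0}}{(1+\sigma^2\Gamma)(k_0-k)}\Big\}^{p/2}.$$
The sum over $k<k_0$ tends to zero in both cases. Let $Z_k=c_k\varepsilon^tQ_k\varepsilon-\sigma^2a_k$. Theorem 1 now yields, uniformly in $k\ne k_0$,
$$\mathrm{MCV}_k-\mathrm{MCV}_{k_0}=b_k+\sigma^2(a_k-a_{k_0})+Z_k-Z_{k_0}+o_p(1)s_k.\tag{2.14}$$
By (2.10), Lemma 4 applies to $B_k=c_kQ_k$. Since $\sum_k(n-k)^{-p/2}\to0$,
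$$\mathbf E\max_{|k-k_0|\ge L}\Big|\frac{Z_k-Z_{k_0}}{a_k-a_{k_0}}\Big|^p\le o(1)+Cg_{k_0}^{p/2}L^{1-p/2}.\tag{2.15}$$
In case (b), take $L=1$. The term $Z_k-Z_{k_0}$ is absorbed in the remainder of (2.14), and both conclusions follow from the definition of $\Gamma$.

In case (a), (2.15) with $L=1$ and $\Gamma\to\infty$ give $\mathbf P(\hat k<k_0)\to0$. Also, $\limsup\mathbf P(\hat k\ge k_0+L)\le CL^{1-p/2}$. It remains to consider bounded $k-k_0\ge0$. For these models $c_k/c_{k_0}\to1$ and $\lambda_k\to\lambda_*$, and $\mathrm{RSS}_k/(n-k)\to\sigma^2$ in probability by Lemma 3.

Write $Q_k-Q_{k+1}=v_kv_k^t$. The $v_k$ are orthonormal, and Assumption A at $j=n$ gives
$$\max_iv_{k,i}^2=\max_i(h_{i,k+1}-h_{i,k})\to0.$$
By Lindeberg's theorem, finitely many of the $v_k^t\varepsilon/\sigma$ converge jointly to independent standard normals. By (1.3), (2.4) and Theorem 1(i), the variables $(\mathrm{MCV}_{k_0+t}-\mathrm{MCV}_{k_0})/(\sigma^2c_{k_0})$ converge jointly to the stated walk. The walk has continuous steps and positive drift, so its minimizer is finite and unique. Letting $L\to\infty$ proves (a).

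If $J\ge1$, this minimizer is nonzero with positive probability. The last assertion follows by passing to subsequences. □

## 3. The necessity of the leverage condition

In Zhang's setting Assumption A cannot be weakened. In general, an averaged form of it is needed even for agreement to first order. The inequality in part (ii) below is the fixed-design counterpart of the leverage bound of Mourtada (2022).

**Theorem 2.** (i) *Let $K$ be fixed, $d/n\to\lambda\in[0,1)$ and $Q_Kf=0$. The following are equivalent:*

- *Assumption A holds;*
- *the expansion (1.2) holds for every correct model;*
- *$\kappa_M\to0$, where $\kappa_j=\mathbf E_*\sum_{i\in S_j}h_{i,K}(S_j)^2/\{1-h_{i,K}(S_j)\}$.*

(ii) *For every design and every correct model, $\mathbf E\,\mathrm{MCV}_k\ge\sigma^2a_k=\mathbf EG_k$. Along a sequence of correct models with $m-k\to\infty$, we have $\mathrm{MCV}_k/G_k\to1$ in probability if and only if*
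$$\bar\delta:=\mathbf E_*M^{-1}\sum_{i\in S_M}|\rho_{i,k}(S_M)-1|\to0.$$

**Proof.** (i) We have seen that A implies (1.2). Suppose that (1.2) holds for $k=K$, and put $B=nA_K-Q_K$. In any split, the training fit has at least the total squared error of the full fit, and at most its squared error on the training cases. It therefore has at least its squared error on the deleted cases. Averaging over splits shows that $B\ge0$. By (2.2) and the identity $1/(1-h)=1+h+h^2/(1-h)$,
$$\operatorname{tr}B=K(1+n/M)+(n/M)\kappa_M.$$
Let $\alpha=(2-\lambda)/(1-\lambda)$. By (1.2), $(\varepsilon^tB\varepsilon-\alpha K\sigma^2)/\operatorname{tr}B\to0$ in probability. By uniform integrability (Lemma 3), its mean tends to zero as well. Thus $\operatorname{tr}B\to\alpha K$, which means $\kappa_M\to0$.

Now suppose that $\kappa_M\to0$. Choose $i$ uniformly from $S_j$, and then a uniform $M$-subset of $S_j$ containing $i$. Monotonicity of leverages gives $\kappa_j/j\le\kappa_M/M$. Hence, uniformly in $j$,
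$$\mathbf E_*\frac{\xi(S_j)^2}{1+\xi(S_j)}\le\kappa_j\to0,$$
and so $\mathbf E_*\xi(S_j)\to0$. Since $\psi_k\le(1+K)\xi$ by (2.1), Assumption A follows.

(ii) Let $\rho=\rho_{i,k}(S_M)$ with $i$ uniform in $S_M$. Then $\mathbf E_*\rho^{-1}=1$, and
$$u:=\frac{\operatorname{tr}A_k}{a_k}=\mathbf E_*\rho=1+\mathbf E_*\frac{(\rho-1)^2}\rho\ge1.$$
This is the stated inequality. Moreover $u-1\le\bar\delta\le\{u(u-1)\}^{1/2}$, so $\bar\delta\to0$ exactly when $u\to1$. By Lemma 3, $G_k/a_k\to\sigma^2$ in probability. If $\mathrm{MCV}_k/G_k\to1$, then $\mathrm{MCV}_k/\operatorname{tr}A_k-\sigma^2/u\to0$ in probability, and uniform integrability forces $u\to1$.

Conversely, let $\bar\delta\to0$. Split $D_k^2$ in (2.2) according to whether $\rho_{i,k}\le2$. This writes $A_k=A'+A''$ with both terms nonnegative, $\|A'\|\le4a_k/(M-k)$ and $\operatorname{tr}A''\le2a_k\bar\delta$. Lemma 3 applied to $A'$ and Markov's inequality applied to $A''$ give $\mathrm{MCV}_k/a_k\to\sigma^2$. □

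## 4. The assumptions for fixed and random designs

Zhang assumes that $d^{-1}X_{s,K}^tX_{s,K}$ tends to a positive definite matrix $V$, uniformly over *all* $s$ of size $d$. For $K\ge2$ and $0<\lambda<1$, no design has this property. To see this, let $x_i^t$ be the rows, fix an entry of $x_ix_i^t$, and put $r=\min(d,m)$. Uniformity forces the sums of the $r$ largest and the $r$ smallest values of this entry to differ by $o(n)$. As $r/n$ is bounded below, the mean absolute deviation of the entry from its median tends to zero. Thus $n^{-1}\sum_i\|x_ix_i^t-V\|\to0$, and $V$ is a limit of matrices of rank at most one.

We replace uniformity by a moment bound. Let $U$, with rows $u_i^t$, be the Gram–Schmidt orthonormalization of $X_K$, and define
$$\mu(S)=\min_{i\in S}\lambda_{\min}(U_{S\setminus i}^tU_{S\setminus i}),\qquad\Lambda(S)=\frac m{n\mu(S)},\qquad h^*=\max_i(P_K)_{ii}.$$

**Assumption C.** $\max_l\mathbf E_*[\Lambda(S_M)^3\mid l\in S_M]=O(1)$.

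Since $\Lambda$ decreases as $S$ grows, Assumption C implies $\mathbf E_*\Lambda(S_j)^3\le C$ for all $j\ge M$. Also, $h_{i,K}/(1-h_{i,K})=u_i^t(U_{S\setminus i}^tU_{S\setminus i})^{-1}u_i$, so (2.1) gives
$$\eta_k(S)\le(nh^*/m)\Lambda(S).\tag{4.1}$$

**Theorem 3.** *Under Assumption C, each of the following conditions implies Assumptions A and B.*

(i) *$h^*=o(m/n)$.*

(ii) *For some $c>0$, $m\ge cn$ and $K\le(1-c)m$; and $\omega(\log n)^t\to0$ for every fixed $t$, where*
$$\omega=\max_{k\le K}\max_{i,l}\big|\big(P_k-\tfrac knI\big)_{il}\big|.$$

Zhang's hypotheses give $\Lambda\le1+o(1)$ uniformly and $h^*\to0$, so they fall under (i). Condition (ii) is an analogue of $h^*\to0$ for large models. Its proof uses the reduction of products of two projections to alternating centered products, as in Kunisky (2023).

**Proof.** (i) Put $e=nh^*/m\to0$, and note that $K\le em$. By (4.1), $\psi_k\le e\Lambda+e^2\Lambda^2$, which gives A. If $M>n/2$, then $\alpha_K$ is bounded and B follows. Suppose that $M\le n/2$. The matrix $Q_k(S)$ is dominated by the coordinate projection onto $S$, so for large $n$
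$$\theta_{j,k}\le2\max_l\mathbf E_*[\psi_k(S_j)\mid l\in S_j].$$
In particular $\theta_{M,k}\le Ce$.

For $j>M$, condition on $l\in S_j$ and draw a uniform $M$-subset $T$ of $S_j\setminus l$. Its law is that of $S_M$ conditioned on $l\notin S_M$, an event of probability at least $1/2$. Hence $\mathbf E_*\Lambda(T)^2\le C$. For each $i\in S_j$,
$$U_{S_j\setminus i}^tU_{S_j\setminus i}\ge\frac{j-1}M\,\mathbf E_*[U_{T\setminus i}^tU_{T\setminus i}\mid S_j]\ge\frac{j-1}M\,\mathbf E_*[\mu(T)\mid S_j]\,I.$$
Jensen's inequality gives $\mathbf E_*[\Lambda(S_j)^2\mid l\in S_j]\le C(M/j)^2$. Thus $\theta_{j,k}\le CeM/j$ and $\zeta\le Ce$.

(ii) Here $\alpha_K$ is bounded, so only A needs proof. By (4.1), the variables $\psi_k(S_j)\le\eta_k+\eta_k^2$ are uniformly integrable. The leverages in $S=S_j$ have mean $k/j\le1-c$. It therefore suffices to show, along arbitrary sequences $j$ and $k$, that their range tends to zero in probability.

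Let $\Delta$ be the coordinate projection onto $S$. The hat matrix of $S$ projects onto the range of $\Delta P_k\Delta$, whose nonzero eigenvalues lie in $[\mu(S),1]$. It thus differs in norm from $I-(I-\Delta P_k\Delta)^L$ by at most $(1-\mu(S))^L$. Since $1/\mu(S)$ is tight, we need only show that, for each fixed $t$, the diagonal entries of $(\Delta P_k\Delta)^t$ on $S$ have range $o_p(1)$.

Put $\Pi=P_k-(k/n)I$, $\Xi=\Delta-(j/n)I$ and $W_s=\Pi(\Xi\Pi)^{s-1}$. All have norm at most one. The square of each of $\Pi$ and $\Xi$ is a linear combination of itself and $I$, with bounded coefficients. Hence $(\Delta P_k\Delta)^t$ is a linear combination, with bounded coefficients, of $I$, $\Xi$ and the matrices $\Xi^aW_s\Xi^b$, where $a,b\in\{0,1\}$ and $s\le t$. The first two have constant diagonal on $S$. It remains to prove that
$$\omega_t:=\max_{s\le t}\max_{i,l}|(W_s)_{il}|=o_p(1).$$

Temporarily let the diagonal entries of $\Delta$ be independent Bernoulli variables with mean $j/n$. Let $\nabla_a$ denote the change caused by flipping the $a$th. For $t\ge2$, the difference $\nabla_a(W_t)_{il}$ is a sum of fewer than $2^t$ products
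$$\pm(W_{s_1})_{ia}(W_{s_2})_{aa}\cdots(W_{s_r})_{al},\qquad r\ge2,\quad s_1+\dots+s_r=t.$$
Consequently, for $s\le t$ and all $i,l,a$,
$$|\nabla_a(W_s)_{il}|\le2^t\omega_{t-1}\gamma_{ia},\qquad\text{where }\gamma_{ia}=\sum_{r<t}|(W_r)_{ia}|\text{ and }\sum_a\gamma_{ia}^2\le t^2.$$
Now $(W_t)_{il}=\sum_a(W_{t-1})_{ia}\Xi_{aa}\Pi_{al}$, and $|\mathbf E\,\Xi_{aa}Z|\le\mathbf E|\nabla_aZ|$ for any function $Z$ of $\Delta$. The Cauchy–Schwarz inequality therefore gives $|\mathbf E(W_t)_{il}|\le t2^t\mathbf E\omega_{t-1}$.

Theorem 2 of Boucheron, Bousquet, Lugosi and Massart (2005) implies that, for $q\ge2$,
$$\|Z-\mathbf EZ\|_{L^q}\le4\sqrt q\,\Big\|\Big\{\sum_a(\nabla_aZ)^2\Big\}^{1/2}\Big\|_{L^q}.$$
Hence $\|(W_t)_{il}\|_{L^q}\le C_t\sqrt q\,\|\omega_{t-1}\|_{L^q}$. With $q=\log n$, the maximum over $n^2$ entries costs only a constant factor. Induction gives $\|\omega_t\|_{L^q}\le C_t\omega(\log n)^{(t-1)/2}$. By Markov's inequality, $\omega_t$ exceeds $\exp(2)$ times this bound with probability at most $n^{-2}$.

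Finally, condition on $\operatorname{tr}\Delta=j$ to recover the law of $S_j$. This event has probability at least $1/(n+1)$, because $j$ is a mode of the binomial law. □

For random designs, neither a proportional training size nor a proportional gap between $K$ and $m$ is needed. The results of Section 2 then apply conditionally on the design, with errors independent of it.

**Theorem 4.** *Let the entries of $X_K$ be iid from a fixed sub-Gaussian law with mean zero, variance one and a bounded density. If $(m-K)/\log n\to\infty$, then with probability $1-O(n^{-6})$,*
$$\delta+\zeta\le C\Big(\frac{\log n}{m-K}\Big)^{1/2}.$$
*The same holds for iid $N(0,\Sigma)$ rows with any positive definite $\Sigma$.*

**Proof.** Multiplying $X_K$ on the right by a nonsingular upper triangular matrix changes none of the models. The second assertion thus follows from the first.

We use two results of Rudelson and Vershynin (2009, 2013). First, an $N\times k$ matrix with the given entries, $N\ge k$, has smallest singular value at most $x(\sqrt N-\sqrt{k-1})$ with probability at most $(Cx)^{N-k+1}+e^{-cN}$. Second, a vector $z$ with such entries satisfies the Hanson–Wright inequality
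$$\mathbf P\{|z^tBz-\operatorname{tr}B|>C(\sqrt t\,\|B\|_F+t\|B\|)\}\le2e^{-t}.$$

Since $\eta_0=0$, fix $k\ge1$ and a set $S$ of size $j\ge M$. Put $\nu=j-k$ and $t=50\log n$. Let $x_i^t$ be the rows of $X_k$, and let $V$ and $V_i$ be the Gram matrices of $S$ and $S\setminus i$. Then
$$D_i:=(1-h_{i,k})^{-1}=1+x_i^tV_i^{-1}x_i,\qquad0\le\operatorname{tr}V_i^{-1}-\operatorname{tr}V^{-1}\le\|V_i^{-1}\|,$$
the last because $V_i^{-1}-V^{-1}$ has rank at most one. The singular value bound gives $\|V_i^{-1}\|\le\beta:=Cj/\nu^2$, except with probability $2e^{-c\nu}$. Put $y=1+\operatorname{tr}V^{-1}$. Apply the Hanson–Wright inequality conditionally on $V_i$, using $\|V_i^{-1}\|_F^2\le\beta(y+\beta)$. For large $n$, outside an event of probability $n^{-40}$,
$$\max_{i\in S}|D_i-y|\le C(\sqrt{t\beta y}+t\beta).$$
The harmonic mean $j/\nu$ of the $D_i$ satisfies the same bound. Since $t\beta=C(j/\nu)(t/\nu)$ and $t/\nu\to0$, we get first $y\le Cj/\nu$ and then
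$$\psi_k(S)\le\phi_j:=C\{\log n/(j-k)\}^{1/2}.\tag{4.2}$$

A crude moment bound handles the exceptional event. Each diagonal entry of $V_i^{-1}$ is the inverse squared distance of a column $z$ of $X_{S\setminus i,k}$ from the span of the other columns. That span has codimension $\nu\ge9$. The distance is therefore at least $\|Oz\|$, where $O$ has nine orthonormal rows and is independent of $z$. By the Cauchy–Binet formula, some $9\times9$ minor of $O$ has absolute value at least $n^{-9/2}$. Conditioning on the other coordinates of $z$ shows that $Oz$ has density at most $Cn^{9/2}$. Thus $\mathbf E\|Oz\|^{-8}\le Cn^{9/2}$.

As in (2.1), $\eta_k\le\max_i(D_i-1)\le\sum_i\|x_i\|^2\operatorname{tr}V_i^{-1}$. Independence and Minkowski's inequality give $\|\eta_k\|_{L^4}\le Cn^5$, and so $\|\psi_k\|_{L^2}\le Cn^{10}$. With (4.2) and the Cauchy–Schwarz inequality, this gives $\mathbf E(\psi_k(S)-\phi_j)_+\le Cn^{-10}$. Average over $S$, and apply Markov's inequality and a union bound. With probability $1-O(n^{-6})$,
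$$\mathbf E_*(\psi_k(S_j)-\phi_j)_+\le n^{-2}\qquad\text{for all }j\text{ and }k.$$
The bound on $\delta$ follows.

On the same event, fix $k$ and put $\Phi=\max_{j\ge M}(n-k)\|F_j\|$. Then $\theta_{j,k}\le\phi_j\Phi+n^{-1}$. Since $\sum_{j>M}\phi_j/(j-k-1)\le C\phi_M$, inequality (2.3) gives
$$\Phi\le1+C\phi_M\Phi+Cn^{-1}\log n.$$
As $\phi_M\to0$ uniformly in $k$, we have $\Phi\le2$ for large $n$. The bound on $\zeta$ follows. □

## 5. Discussion

The penalty of MCV is governed by the fraction of the *residual degrees of freedom* that is deleted. With $d=n/2$, the formulas of Zhang and Shao give a penalty of 3 at every dimension. The actual limit is 4 at $k=n/4$ and 7 at $k=2n/5$.

The classical requirement $d/n\to1$ for consistency is likewise a feature of small models. Consider the designs of Theorem 4, with errors as in Corollary 1 and signals strong enough that $\Gamma\to\infty$. Deleting half of the cases is consistent if $m-k_0\sim2\sqrt n$ and $m-K\sim\sqrt n$. Even $d\sim\sqrt n$ is consistent if $m-k_0\sim2n^{1/4}$ and $m-K\sim n^{1/4}$. Corollary 1(b) gives the exact signal strength required.

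Zhang conjectured that MCV with $d/n\to0$ behaves like leave-one-out CV. For fixed $K$, Theorem 2(i) identifies the designs for which (1.2) holds with the leave-one-out penalty 2. For large models, Corollary 1(a) shows that the appropriate condition is $d/(n-k_0)\to0$.

Our results concern nested models, iid errors and the average over all splits. They do not cover the incomplete collections of splits treated by Shao. For growing $K$, a gap remains between the maximal leverage deviation in Assumption A and the average deviation in Theorem 2(ii). We also do not know whether the factor $\log n$ in Theorem 4 is needed for the conclusions of Theorem 1.

## References

Arlot, S. and Lerasle, M. (2016). Choice of $V$ for $V$-fold cross-validation in least-squares density estimation. *J. Mach. Learn. Res.* **17**(208) 1–50.

Boucheron, S., Bousquet, O., Lugosi, G. and Massart, P. (2005). Moment inequalities for functions of independent random variables. *Ann. Probab.* **33** 514–560.

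Breiman, L. and Freedman, D. (1983). How many variables should be entered in a regression equation? *J. Amer. Statist. Assoc.* **78** 131–136.

Craven, P. and Wahba, G. (1979). Smoothing noisy data with spline functions. *Numer. Math.* **31** 377–403.

Dereziński, M. and Warmuth, M. K. (2018). Reverse iterative volume sampling for linear regression. *J. Mach. Learn. Res.* **19**(23) 1–39.

Hastie, T., Montanari, A., Rosset, S. and Tibshirani, R. J. (2022). Surprises in high-dimensional ridgeless least squares interpolation. *Ann. Statist.* **50** 949–986.

Kunisky, D. (2023). Generic MANOVA limit theorems for products of projections. arXiv:2301.09543.

Leeb, H. (2008). Evaluation and selection of models for out-of-sample prediction when the sample size is small relative to the complexity of the data-generating process. *Bernoulli* **14** 661–690.

Li, K.-C. (1987). Asymptotic optimality for $C_p$, $C_L$, cross-validation and generalized cross-validation: Discrete index set. *Ann. Statist.* **15** 958–975.

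Mourtada, J. (2022). Exact minimax risk for linear least squares, and the lower tail of sample covariance matrices. *Ann. Statist.* **50** 2157–2178.

Patil, P., Wei, Y., Rinaldo, A. and Tibshirani, R. J. (2021). Uniform consistency of cross-validation estimators for high-dimensional ridge regression. In *Proceedings of AISTATS 2021*.

Pintelas, E. (2027). The variance of cross-validation in the proportional regime: Exact laws and critical learners. arXiv:2612.41595.

Rudelson, M. and Vershynin, R. (2009). Smallest singular value of a random rectangular matrix. *Comm. Pure Appl. Math.* **62** 1707–1739.

Rudelson, M. and Vershynin, R. (2013). Hanson–Wright inequality and sub-Gaussian concentration. *Electron. Commun. Probab.* **18**(82) 1–9.

Shao, J. (1993). Linear model selection by cross-validation. *J. Amer. Statist. Assoc.* **88** 486–494.

Shao, J. (1997). An asymptotic theory for linear model selection (with discussion). *Statist. Sinica* **7** 221–264.

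Shibata, R. (1976). Selection of the order of an autoregressive model by Akaike's information criterion. *Biometrika* **63** 117–126.

Stone, M. (1977). An asymptotic equivalence of choice of model by cross-validation and Akaike's criterion. *J. Roy. Statist. Soc. Ser. B* **39** 44–47.

Whittle, P. (1960). Bounds for the moments of linear and quadratic forms in independent variables. *Theory Probab. Appl.* **5** 302–305.

Zhang, P. (1993). Model selection via multifold cross validation. *Ann. Statist.* **21** 299–313.

Zou, H., Rahnama Rad, K. and Maleki, A. (2026). A stability theory of cross-validation: Bias and variance in high dimensions. arXiv:2612.22189.
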